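# The worst-case distance between a good (K-means) clustering and the optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering's cost exceeds the spectral lower bound by less than $\delta$ eigengaps. How far can it be from the optimal clustering? Meilă (2019) gave an upper bound, and we show that it fails for every number of clusters $K$. We find the exact worst case for $K=2$, and for all $K$ and all cluster proportions when $\delta\le 1/11$. For clusters of equal size and $\delta\le (K-1)/2$, the worst case is within $2/K$ of $4t(1-t)$, where $t=\delta/K$. The upper bounds need no condition on the smallest cluster, and the same worst case holds for the Normalized Cut. When the dimension is unrestricted, certifying any smaller distance is NP-hard, even on data for which the given clustering is the unique optimum.

*Keywords:* K-means clustering, Spectral clustering, Cluster validation, Model free, Lower bounds

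## 1. Motivation

A user who has run K-means rarely knows whether the output is optimal. Meilă [10,12] proposed a way to prove that it is nearly so, with no model for the data. One computes the amount by which the cost exceeds a spectral lower bound, and divides it by an eigengap. If the resulting number $\delta$ is small, then the optimal clustering is close to the one at hand.

This paper asks for the strongest conclusion that can be drawn from $\delta$. A small example shows that it is not the published one. Take the points $-7,-1,4,4$ on the line, and the clustering $\{-7,-1\},\{4,4\}$, which is a fixed point of Lloyd's algorithm. Its cost is $18$, and $\delta=18/82$. The hypotheses of [12, Theorem 3] hold, and that theorem bounds the distance to the optimum by $\delta(1-\delta)<0.18$. But the optimum is $\{-7\},\{-1,4,4\}$, with cost $50/3$, and it lies at distance $0.25$.

The true answer has two regimes. When $\delta$ is small, the worst that can happen is a transfer of points between the two largest clusters. When $\delta$ is large and the clusters have equal sizes, they can all lose points to one common cluster, and the error per unit of $\delta$ is up to twice as large. Even so, the certificate stays informative for $\delta$ of order $K$, whereas the hypotheses of [12] require $\delta\le 1/K$.

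Section 2 sets the notation and summarizes the results. Section 3 reduces the question to one about confusion matrices, and Sections 4 and 5 treat large and small $\delta$. Section 6 gives the computational lower bound, and Section 7 covers other costs. Earlier work and open points are discussed in Sections 8 and 9. The longer proofs are in the Appendix.

## 2. Definitions and representations

A clustering partitions $n$ points into $K\ge2$ nonempty clusters. We identify it with the $n\times K$ matrix $X$ whose columns are the cluster indicators scaled to unit length. The matrix
$$P=XX^\top-\mathbf 1\mathbf 1^\top/n$$
is an orthogonal projection of rank $K-1$. For clusterings $X',X''$ we write $P',P''$. The cluster proportions of $X$ are $p=(p_1,\dots,p_K)$, ordered so that $p_{\max}=p_1\ge\dots\ge p_K=p_{\min}$. Throughout, $p$ is rational.

### 2.1. Two ways to compare clusterings

A *table* is a nonnegative $K\times K$ matrix $m$ of total mass 1, with positive row sums $p_k$ and positive column sums $q_l$. In the table of $X$ and $X'$, the entry $m_{kl}$ is the fraction of points that lie in cluster $k$ of $X$ and cluster $l$ of $X'$. The misclassification distance is
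$$d(X,X')=d(m)=1-\max_\pi\sum_k m_{k\pi(k)},$$
where $\pi$ ranges over permutations. It never exceeds $1-1/K$.

Let $N_{kl}=m_{kl}/\sqrt{p_kq_l}$, so that $N=X^\top X'$. The singular values of $N$ are $1$ and the cosines $c_1,\dots,c_{K-1}\in[0,1]$ of the principal angles between the ranges of $P$ and $P'$. The analysis in [12] uses the Frobenius norm of $N$. We use its nuclear norm, through
$$\eta(X,X')=\eta(m)=K-\|N\|_*=\sum_{j}(1-c_j).$$

### 2.2. The cost and the spectral certificate

Let $A$ be the Gram matrix of the centered data, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and assume $\sigma_{K-1}>\sigma_K$. The K-means cost is $\mathcal D(X)=\operatorname{tr}A-\operatorname{tr}AP$. It is at least $\mathcal D^*=\operatorname{tr}A-\sum_{j<K}\sigma_j$; see [2]. Define
$$\delta(X)=\frac{\mathcal D(X)-\mathcal D^*}{\sigma_{K-1}-\sigma_K}.$$
Let $X^{\rm opt}$ denote a minimizer of $\mathcal D$. With $\delta=\delta(X)$ and $\epsilon=2\delta\{1-\delta/(K-1)\}$, Theorem 3 of [12] asserts that
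$$d(X,X^{\rm opt})\le\epsilon\, p_{\max}\qquad\text{if }\ \delta\le (K-1)/2\ \text{ and }\ \epsilon\le p_{\min}.\tag{1}$$

The best possible bound of this kind is
$$\Delta(\delta,p)=\sup d(X,X^{\rm opt}).$$
The supremum is over all data sets of any size and dimension, all optimal clusterings, and all $X$ with proportions $p$ and $\delta(X)<\delta$.

### 2.3. Summary of results

> **Small $\delta$** (Theorem 4). If $\delta\le1/11$, then for all $K$ and $p$,
> $$\Delta(\delta,p)=\frac{4\delta(1-\delta)\,p_1p_2}{p_1+p_2-4\delta(1-\delta)\,p_1}.$$
> For $K=2$ the same formula, capped at $1/2$, holds for all $\delta\le1/2$.

> **Large $\delta$** (Theorem 2). If $\delta\le(K-1)/2$, then $\Delta(\delta,p)\le4\delta(1-\delta/K)\,p_{\max}$. For equal proportions, this bound exceeds $\Delta(\delta,p)$ by at most $2/K$.

Theorem 3 shows that, for equal proportions and large $\delta$, the second bound is nearly attained by isotropic data in $\mathbb R^{K-1}$. Theorem 5 is the hardness result.

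## 3. The worst case is a problem about tables

The quantity $\eta$ captures exactly what $\delta$ says about a pair of clusterings. We prove this in two lemmas.

**Lemma 1.** *Any two clusterings satisfy $\eta(X,X')\le\delta(X)+\delta(X')$.*

**Proof.** Let $u_i$ be the eigenvectors of $A$, and let $P_U$ project onto the first $K-1$ of them. The numbers $t_i=u_i^\top Pu_i$ lie in $[0,1]$ and sum to $K-1$. Therefore
$$\mathcal D(X)-\mathcal D^*=\sum_{i<K}\sigma_i(1-t_i)-\sum_{i\ge K}\sigma_it_i\ge(\sigma_{K-1}-\sigma_K)(K-1-\operatorname{tr}P_UP),$$
which is Theorem 1 of [12]. Adding the same inequality for $X'$ gives
$$\delta(X)+\delta(X')\ge2(K-1)-\operatorname{tr}P_U(P+P').$$
Apart from zeros, the eigenvalues of $P+P'$ are $1\pm c_j$. By Ky Fan's maximum principle, the last trace is at most $\sum_j(1+c_j)$. □

The converse takes more work, because the second clustering must be the global optimum.

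**Lemma 2.** *Let $m$ be a table with positive rational entries, and let $\eta(m)<2\delta$. There is a data set in $\mathbb R^{2K-2}$, with clusterings $X,X'$ whose table is $m$, such that $\delta(X)<\delta$ and $X'$ is the unique optimal clustering.*

The proof is in the Appendix.

**Theorem 1.** *For all $K$, $p$ and $\delta>0$,*
$$\Delta(\delta,p)=\sup\{d(m):\ m\text{ is a table with row sums }p\text{ and }\eta(m)<2\delta\}.$$

**Proof.** Since $\delta(X^{\rm opt})\le\delta(X)$, Lemma 1 gives the upper bound. The functions $d$ and $\eta$ are continuous, and positive rational tables are dense among those with row sums $p$. Hence Lemma 2 gives the lower bound. □

For example, the table $m_{kl}=p_k/K$ has $\eta=K-1$ and $d=1-1/K$. Thus no nontrivial bound exists for $\delta>(K-1)/2$.

## 4. For large δ, many clusters can lose points to one

We first pass from $\eta$ to $d$, without assuming that either is small.

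**Lemma 3.** *For every table there is a permutation $\pi$ such that*
$$\sum_k\Big(1-\frac{m_{k\pi(k)}}{p_k}\Big)\le\eta\Big(2-\frac\eta K\Big).$$

**Proof.** Choose an orthogonal matrix $O$ with $\sum_{k,l}O_{kl}N_{kl}=\|N\|_*$. By the Cauchy–Schwarz inequality,
$$(K-\eta)^2\le\Big(\sum_{k,l}O_{kl}^2\frac{m_{kl}}{p_k}\Big)\Big(\sum_{k,l}\frac{m_{kl}}{q_l}\Big).$$
The second factor equals $K$. The matrix $(O_{kl}^2)$ is doubly stochastic, so by Birkhoff's theorem the first factor is at most $\max_\pi\sum_km_{k\pi(k)}/p_k$. □

**Theorem 2.** *Let $0<\delta\le(K-1)/2$.*

*(i) If $\delta(X)\le\delta$ and $\mathcal D(X')\le\mathcal D(X)$, then $d(X,X')\le4\delta(1-\delta/K)\,p_{\max}$.*

*(ii) If $p_1=\dots=p_K$ and $t=\delta/K$, then*
$$4t(1-t)-2/K\ \le\ \Delta(\delta,p)\ \le\ 4t(1-t).$$

**Proof.** Part (i) follows from Lemmas 1 and 3, since $\eta(2-\eta/K)$ increases on $[0,K]$. It gives the upper bound in (ii).

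The lower bound is trivial for $\delta\le1/2$. So let $\delta>1/2$, which forces $K\ge3$. For $c\in(0,1)$, let each row $k<K$ place a fraction $c^2$ of its mass in column $k$ and the rest in column $K$. Row $K$ lies entirely in column $K$. The identity matching takes the largest entry of every column, so $Kd=(K-1)(1-c^2)$.

Both $N$ and $N^\top$ act as multiplication by $c$ on vectors with sum zero and last coordinate zero. Hence $\|N\|_*\ge1+(K-2)c$. Put $S=K-1-2\delta\in[0,K-2)$, and let $c$ decrease to $S/(K-2)$. Theorem 1 gives
$$K\{4t(1-t)-\Delta(\delta,p)\}\le1+\frac{(K-1)S^2}{(K-2)^2}-\frac{(S+1)^2}{K}.$$
The right side is convex in $S$. It equals $1-1/K$ at $S=0$ and $2-1/K$ at $S=K-2$, so it is less than 2. □

In the data sets of Lemma 2, the eigengap can be small compared with $\sigma_K$. One might hope for a better bound when $\sigma_K=0$, or when $X$ is the output of Lloyd's algorithm. For large $\delta$, neither assumption helps.

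**Theorem 3.** *Let $36<\delta\le(K-1)/2$ and $t=\delta/K$. There is a data set in $\mathbb R^{K-1}$, with covariance proportional to the identity, that has a clustering $X$ with the following properties. Its clusters have equal sizes, it is a fixed point of Lloyd's algorithm, $\delta(X)<\delta$, and every optimal clustering satisfies*
$$d(X,X^{\rm opt})\ge\big(1-6/\sqrt\delta\big)\,4t(1-t).$$

The data lie on $K$ rays, each carrying an outer and an inner group of points. The clustering $X$ follows the rays, while the optimum detaches almost all inner groups from their rays. The details are in the Appendix.

## 5. For small δ, the worst case is a single transfer

For $0\le\eta\le1$, define the increasing function
$$\psi(\eta)=\frac{p_2\,y}{s-y},\qquad\text{where }\ y=\eta(2-\eta),\quad s=1+p_2/p_1.$$

**Lemma 4.** *Let $m$ be a table with row sums $p$. If $\eta(m)\le2/11$, or if $K=2$, then $d(m)\le\psi(\eta(m))$.*

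The proof, given in the Appendix, writes $I-NN^\top$ as a sum of positive semidefinite matrices, one for each column of the table. It then compares each of them with a single transfer.

**Theorem 4.** *For all $K$ and $p$, and $0<\delta\le1/11$,*
$$\Delta(\delta,p)=\psi(2\delta)=\frac{4\delta(1-\delta)\,p_1p_2}{p_1+p_2-4\delta(1-\delta)\,p_1}.$$
*For $K=2$ and $0<\delta\le1/2$, we have $\Delta(\delta,p)=\min\{\psi(2\delta),1/2\}$. In both cases, the same value bounds $d(X,X')$ whenever $\delta(X)\le\delta$ and $\mathcal D(X')\le\mathcal D(X)$.*

**Proof.** The upper bounds follow from Lemmas 1 and 4.

For the lower bound, start from the table $\operatorname{diag}(p)$ and move mass $x<(p_1+p_2)/2$ from cell $(1,1)$ to cell $(1,2)$. Then $d=x$. All singular values of $N$ equal 1 except one, whose square is $(1-x/p_1)/(1+x/p_2)$. Solving for $x$ gives $x=\psi(\eta)$. By Theorem 1,
$$\Delta(\delta,p)\ge\min\{\psi(2\delta),(p_1+p_2)/2\}.$$
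The second term is $1/2$ when $K=2$. It exceeds the first when $\delta\le1/11$, because then $\psi(2\delta)<p_2/2$. □

**Corollary 1.** *For every $K\ge2$, assertion (1) fails on data sets with arbitrarily small $\delta(X)$.*

**Proof.** Take equal proportions and $\delta\le\min\{1/11,1/(2K)\}$. If $\delta(X)<\delta$, the hypotheses of (1) hold and its bound is at most $2\delta/K$. However,
$$\Delta(\delta,p)=\frac1K\cdot\frac{2\delta(1-\delta)}{1-2\delta(1-\delta)}>\frac{2\delta}K.\qquad\square$$

The size of the discrepancy depends on the regime. For equal proportions, (1) is correct to first order in $\delta$. For two equal clusters, it is too small by a factor that tends to 2 as $\delta\to1/2$. For unequal proportions it can be far too large, since the true slope at $\delta=0$ is $4p_1p_2/(p_1+p_2)$ and the slope of (1) is $2p_1$.

The hypotheses of (1) imply $\delta<1/11$ when $K\ge6$ or $p_{\min}\le1/7$. In these cases, and for $K=2$, Theorem 4 gives the optimal replacement for (1) on its whole range.

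## 6. Certifying a smaller distance is NP-hard

The examples above limit certificates that read only $\delta$ and $p$. A certificate that reads all the data might be expected to do better whenever $X$ really is optimal. In the worst case it cannot do so in polynomial time, unless P = NP.

**Theorem 5.** *Fix $K\ge2$, $p$, $\delta>0$ and $0<r<\Delta(\delta,p)$. The input is a rational data set of arbitrary dimension, together with a clustering $X$ with proportions $p$ and $\delta(X)<\delta$. It is NP-hard to distinguish between the following cases:*

*(i) $X$ is the unique optimal clustering;*

*(ii) every optimal clustering is at distance more than $r$ from $X$.*

The proof is in the Appendix. Consider a polynomial-time procedure that always returns a valid bound on $d(X,X^{\rm opt})$. Unless P = NP, it must return more than $r$ on some input of type (i), where the true distance is zero.

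## 7. Extension to weighted data and the Normalized Cut

For weighted data and the quadratic costs of [12, Sections 4–5], replace $\mathbf 1/\sqrt n$ by the unit vector proportional to $(\sqrt{w_i})$. Take the eigenvalues of the cost matrix on the orthogonal complement of this vector, and let the table record weights. The proof of Lemma 1 is unchanged. Lemmas 3 and 4 concern only tables, so all our upper bounds remain valid.

For the Normalized Cut, the lower bounds of Theorems 1, 2 and 4 carry over as well. Given a Gram matrix $A$ from Lemma 2, use the similarity matrix $\mathbf 1\mathbf 1^\top/n+\kappa A$ with $\kappa>0$ small. Its entries are positive, its degrees equal 1, and its leading eigenvalues are $1,\kappa\sigma_1,\dots,\kappa\sigma_K$. Moreover,
$$\operatorname{NCut}(X)=K-1-\kappa\operatorname{tr}AP.$$
Both $\delta(X)$ and the optimal clustering are therefore preserved. The worst case for the Normalized Cut is again $\Delta(\delta,p)$, and Corollary 1 of [12] needs the same correction as (1).

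## 8. Existing work on spectral guarantees for clustering

The certificate $\delta$, and the idea of comparing two good clusterings through the principal subspace, are due to Meilă [10,12]. The error in (1) comes from Lemma 1 of [12]. In Eq. (A.2) of its proof, the term $\|R^\top R'\|_F^2$ is replaced by $K-1$, which is only an upper bound for it. The bound was later applied to mixture models by Liu and Tan [7], and Theorem 2(i) can be substituted for it there, with different constants.

The passage from $\|N\|_F$ to $d$ in [11] holds under a condition involving $p_{\min}$. That condition is inherited by [12], and by the semidefinite optimality intervals of Meilă and Zhang [13]. Semidefinite certificates [5,13] can be much tighter than spectral ones on particular data sets. Theorem 5 applies to them, as it does to any polynomial-time method.

Related inequalities appear in analyses of spectral clustering, such as [6]. The closest is by Macgregor and Sun [8]. For almost balanced clusters, they bound the total relative volume of the symmetric differences by $2176(1+\alpha)/\Upsilon$. Here $\alpha$ is the approximation ratio of the K-means step, and $\Upsilon$ is their gap parameter. A bound of this order was thus known for nearly equal clusters, with a large constant.

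Our lemmas sharpen that result. The spectral embedding has $\mathcal D^*=0$ and eigengap 1, and the target clustering has cost at most $K/\Upsilon$ in it [8, Lemma 4.1]. Lemmas 1 and 3 then give $d\le2(1+\alpha)Kp_{\max}/\Upsilon$ for any cluster sizes. Under their balance assumption, this replaces 2176 by 8.

Two of our tools are classical. Applying Birkhoff's theorem to the squared entries of an orthogonal matrix is the device of Hoffman and Wielandt [4]. When both clusterings have equal proportions, Lemma 3 also follows from the inequality of Marcus and Ree [9]. The trace inequality in Step 1 of the proof of Lemma 4 is Rotfel'd's; see [1].

## 9. Discussion

### 9.1. The χ² distance

Section 9.3 of [12] proposes the distance $d_\chi^2=1-\|N\|_F^2/K$, and bounds it by $\epsilon/K$. Its exact worst case is $2\epsilon/K$, for every $p$ and every $\delta\le(K-1)/2$. Indeed, by the Cauchy–Schwarz inequality and Lemma 1,
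$$Kd_\chi^2=\sum_j(1-c_j^2)\le\eta\Big(2-\frac{\eta}{K-1}\Big)\le2\epsilon.$$
The table $c\operatorname{diag}(p)+(1-c)pp^\top$ has all $c_j$ equal to $c$, so Lemma 2 shows that this bound cannot be lowered.

### 9.2. What remains open

For $K\ge3$ and $1/11<\delta\le(K-1)/2$, we have the exact description in Theorem 1 but no closed form. The constant $1/11$ has not been optimized, but some restriction is necessary. For three equal clusters and $\delta=1/3$, the formula of Theorem 4 gives $4/15$. Moving $2/5$ of each of two clusters into the third gives the same distance with $\eta=2-\sqrt{3/5}-\sqrt{1/3}<2/3$, so a slightly larger move exceeds the formula.

The instances in Theorem 5 may have large dimension, and their eigengap is small compared with $\sigma_K$. We do not know whether the hardness persists when $\sigma_K/\sigma_{K-1}$ is bounded away from 1.

## Appendix

**Proof of Lemma 2.** Choose $n$ so that every $nm_{kl}$ is an integer, and put $nm_{kl}$ indices in cell $(k,l)$. Let $X$ and $X'$ be the clusterings by rows and by columns.

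Choose orthonormal bases $(v_j)$ and $(v'_j)$ of the ranges of $P$ and $P'$, such that $v_i^\top v'_j$ equals $c_j$ for $i=j$ and $0$ otherwise. Let $P_U$ project onto the span of the orthogonal vectors $v_j+v'_j$. Then
$$\operatorname{tr}P_UP=\operatorname{tr}P_UP'=\sum_j(1+c_j)/2.$$
Let $A_\xi=P_U+\xi P'$. For the Gram matrix $A_0$, the eigengap is 1 and $\delta(X)=\eta/2$. By continuity, we can fix $\xi\in(0,1)$ such that $\delta(X)<\delta$ for $A_\xi$. Since $P\ne P'$,
$$\operatorname{tr}A_\xi P'-\operatorname{tr}A_\xi P=\xi(K-1-\operatorname{tr}PP')>0.\tag{A.1}$$

Let $V$ be the space of vectors that take a value $a_k+b_l$ on cell $(k,l)$, for some $a,b\in\mathbb R^K$. All cells are occupied, so $\dim V=2K-1$.

We claim that $X$ and $X'$ are the only clusterings with all indicators in $V$. If neither $a$ nor $b$ is constant, then $a_k+b_l$ takes at least three values. Hence each cluster is a union of rows or a union of columns. Every row meets every column, so all $K$ clusters are of the same kind, and the claim follows.

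Let $Q$ project onto $V\cap\mathbf 1^\perp$, and put $A=A_\xi+\tau Q$ with $\tau>0$. This is the Gram matrix of centered points in $\mathbb R^{2K-2}$. The range of $Q$ contains that of $A_\xi$ and has dimension at least $K$. Adding $\tau Q$ therefore raises $\sigma_1,\dots,\sigma_K$ by $\tau$, and raises both $\operatorname{tr}AP$ and $\operatorname{tr}AP'$ by $\tau(K-1)$. So $\delta(X)$ is unchanged, and $\mathcal D(X')<\mathcal D(X)$ by (A.1).

Each of the finitely many other clusterings has $\operatorname{tr}QP''<K-1$. For large $\tau$, all of them cost more than $X$. □

**Proof of Theorem 3.** Let $\xi=(2\delta)^{-1/2}$. For a number $c\in(0,1)$ to be chosen later, with $c^2$ rational, put
$$h=1-c^2,\qquad r=(1-\xi)\frac{c}{1+c},\qquad\theta=\xi(1-c).$$
Let $u_k=e_k-\mathbf 1/K$ for $k=1,\dots,K$. These vectors span a space of dimension $K-1$. We measure mass in units of $n/K$. On ray $k$, place an *outer* group of mass $c^2$ at $u_k$, and an *inner* group of mass $h$ at $ru_k$.

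Let $X$ be the clustering by rays. Its centroids have equal norms, and each point is strictly closest to the centroid on its own ray. So $X$ is a fixed point of Lloyd's algorithm.

The first two moments of the radial coordinate are
$$\mu_1=c^2+hr=c(1-\theta),\qquad\mu_2=c^2+hr^2\le\frac{2c^2}{1+c}.$$
The data are centered, and their scatter matrix is $\mu_2$ times the identity on the span of the $u_k$. Thus $\mathcal D^*=0$, and
$$\frac{\delta(X)}{K-1}=1-\frac{\mu_1^2}{\mu_2}\le1-\frac{(1-\theta)^2(1+c)}2\le\frac{(1-c)(1+4\xi)}2.\tag{A.2}$$

*An optimal clustering splits no group.* Suppose copies of a point $z$ lie in clusters with centroids $\nu,\nu'$, where $\|z-\nu'\|\le\|z-\nu\|$. If $z\ne\nu$, moving a copy from the first cluster to the second lowers the cost. If $z=\nu=\nu'$, we can merge the two clusters at no cost, and then split a cluster that contains distinct points.

*Few optimal clusters contain inner groups.* Let $C$ be a union of groups, of total mass $w$. Let $s_k$ be the sum of mass times radial coordinate over its groups on ray $k$. Its contribution to the between-cluster sum of squares is
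$$F(C)-\frac{(\sum_ks_k)^2}{Kw},\qquad\text{where }\ F(C)=\frac1w\sum_ks_k^2 .$$
By the Cauchy–Schwarz inequality, the subtracted terms of any clustering add up to a number in $[\mu_1^2,\mu_2]$. This interval has length $c^2h(1-r)^2\le c^2$.

Making $K-1$ outer groups into clusters of their own gives $\sum_CF(C)\ge(K-1)c^2$. Hence an optimal clustering satisfies
$$\sum_C\{c^2-F(C)\}\le2c^2.\tag{A.3}$$

Now $F(C)$ is a weighted average over the rays that $C$ meets. A ray enters with the value $c^2$, $hr^2$ or $\mu_1^2$, according to whether $C$ contains its outer group, its inner group, or both. Since $hr^2\le c^2(1-\xi)^2\le\mu_1^2\le c^2$, every term of (A.3) is nonnegative.

Call $C$ *poor* if it contains an inner group and at most one outer group. Then $F(C)\le\mu_1^2\le c^2(1-\theta)$. This is immediate unless $C$ contains an outer group without the inner group of the same ray. In that case, exchanging one of its inner groups for the missing one only increases $F$.

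By (A.3), at most $2/\theta$ clusters are poor. There are $K$ outer groups and $K$ clusters. So the clusters with several outer groups are no more numerous than those with none, and the latter are poor. It follows that at most $4/\theta$ clusters contain inner groups. Under any matching, each of them classifies at most one inner group correctly. Therefore
$$d(X,X^{\rm opt})\ge h\Big(1-\frac4{\theta K}\Big).$$

Finally, take $1-c=2t/(1+4\xi)$. Then (A.2) gives $\delta(X)<\delta$. Also $h\ge4t(1-t)/(1+4\xi)$, and the last bound is at least
$$4t(1-t)\Big(1-4\xi-\frac2{\xi\delta}\Big)=4t(1-t)\Big(1-\frac{4\sqrt2}{\sqrt\delta}\Big).$$
Since $4\sqrt2<6$, we may perturb $c$ to make $c^2$ rational. □

**Proof of Lemma 4.** *The case $K=2$.* Order the columns so that $\det m\ge0$, and set
$$a=\frac{m_{12}}{p_1}+\frac{m_{21}}{p_2},\qquad b=\frac{m_{12}}{p_2}+\frac{m_{21}}{p_1}.$$
Then $\det m=p_1p_2(1-a)$, and
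$$\frac{q_1q_2}{p_1p_2}=1+b-a-\frac{(m_{12}-m_{21})^2}{p_1p_2}\ge(1-a)(1+b).$$
So $c=1-\eta=\det N$ satisfies $c^2\le(1-a)/(1+b)$. Using $p_1\ge p_2$, we obtain
$$y=1-c^2\ge a+c^2b\ge(m_{12}+m_{21})\Big(\frac1{p_1}+\frac{c^2}{p_2}\Big)\ge d(m)\,\frac{s-y}{p_2}.$$

*The case $\eta\le2/11$.* Order the columns so that Lemma 3 holds with $\pi$ the identity. Put
$$\rho_l=\frac{m_{ll}}{p_l},\qquad x_l=\sum_{k\ne l}m_{kl},\qquad\alpha_l=\sum_{k\ne l}\frac{m_{kl}}{p_k}.$$
Then $d(m)\le\sum_lx_l$, and $\sum_l\alpha_l=\sum_l(1-\rho_l)\le2\eta$. In particular, $\alpha_l\le4/11$ and $\rho_l\ge7/11$.

*Step 1: separating the columns.* Let $N_l$ be column $l$ of $N$, and define
$$L_l=\operatorname{diag}(m_{1l}/p_1,\dots,m_{Kl}/p_K)-N_lN_l^\top.$$
Each $L_l$ is positive semidefinite by the Cauchy–Schwarz inequality, and $\sum_lL_l=I-NN^\top$.

Let $g(v)=1-\sqrt{1-v}$, so that $\eta=\operatorname{tr}g(\sum_lL_l)$. Put $\eta_l=\operatorname{tr}g(L_l)$. The block matrix $(L_l^{1/2}L_{l'}^{1/2})_{l,l'}$ has the same nonzero eigenvalues as $\sum_lL_l$. Deleting its off-diagonal blocks cannot increase the trace of a convex function. As $g$ is convex and $g(0)=0$,
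$$\sum_l\eta_l\le\eta.\tag{A.4}$$

With $b=x_l/q_l$, we have $\operatorname{tr}L_l\ge\rho_lb+\alpha_l(1-b)\ge\alpha_l$. Since $g(v)\ge v/2$, this gives $\alpha_l\le2\eta_l$. Consequently
$$1-\rho_l\le\sum_{l'\ne l}\alpha_{l'}\le2(\eta-\eta_l).\tag{A.5}$$

*Step 2: one column.* Fix $l$, and write $x=x_l$ and $\rho=\rho_l$. Define $Z(a,u)=\rho(a+u)/(\rho+u)$. We show that
$$\eta_l(2-\eta_l)\ge Z(x/p_1,\,x/p_2).\tag{A.6}$$
We may assume $x>0$. Let $\bar p=\max_{k\ne l}p_k$, and put
$$a=\frac x{\bar p},\qquad u=\frac x{p_l},\qquad b=\frac{x}{q_l}=\frac u{\rho+u},\qquad\lambda_k=\frac{m_{kl}}x,\qquad\Lambda=1-\sum_{k\ne l}\lambda_k^2.$$
Note that $a\le\alpha_l\le4/11$ and $0\le\Lambda\le1$.

For each $k\ne l$, multiply row and column $k$ of $L_l$ by $\sqrt{p_k/\bar p}\le1$. This increases none of the ordered eigenvalues. The resulting matrix $\tilde L$ has diagonal entries $\rho b$ and $a\lambda_k(1-b\lambda_k)$. Its principal $2\times2$ minors are
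$$\rho ab\,\lambda_k(1-\lambda_k)\ \text{ on }\{k,l\},\qquad a^2\lambda_k\lambda_{k'}(1-b\lambda_k-b\lambda_{k'})\ \text{ on }\{k,k'\}\not\ni l.$$
Hence its eigenvalues $v_i$ satisfy
$$\sum_iv_i=Z(a,u)+ab\Lambda,\qquad\sum_{i<j}v_iv_j\le(ab+a^2/2)\Lambda.$$

Let $g_i=g(v_i)$ and $G=\sum_ig_i\le\eta_l$. Then $v_i=g_i(2-g_i)$. For $i\ne j$ we have $(2-g_i)(2-g_j)\ge4-2\eta>18/5$, so $2g_ig_j\le\frac59v_iv_j$. It follows that
$$\eta_l(2-\eta_l)\ge G(2-G)=\sum_iv_i-2\sum_{i<j}g_ig_j\ge Z(a,u)+\frac{\Lambda a(8b-5a)}{18}.\tag{A.7}$$

If $l\ne1$, then $a=x/p_1$ and $u\ge x/p_2\ge a$. Thus $b\ge a/(1+a)\ge11a/15$, and the last term of (A.7) is nonnegative. Also $Z(a,u)$ increases in $u$, because $a\le\rho$. This proves (A.6).

If $l=1$, then $u=x/p_1\le a=x/p_2$. Now $b\ge11u/15$, so the last term of (A.7) is at least $-\frac5{18}a(a-u)$. On the other hand,
$$Z(a,u)-Z(u,a)=\frac{\rho(a^2-u^2)}{(\rho+u)(\rho+a)}\ge\frac12\,a(a-u),$$
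because $\rho/(\rho+4/11)^2\ge121/225$ on $[7/11,1]$. Again (A.6) follows.

*Step 3: adding the columns.* Inequality (A.6) can be rewritten as
$$x_l\Big(\frac s{2-\eta_l}-\frac{\eta_l}{\rho_l}\Big)\le p_2\eta_l.\tag{A.8}$$
Let $\eta'=\eta-\eta_l$. By (A.5),
$$\frac{\eta_l}{\rho_l}\le\frac{\eta-\eta'}{1-2\eta'}\le\eta-(1-2\eta)\eta'.$$
Since $s\le2$, we also have
$$\frac s{2-\eta_l}\ge\frac s{2-\eta}-\frac{2\eta'}{(2-\eta)^2}.$$
Now $1-2\eta\ge7/11>121/200\ge2/(2-\eta)^2$. So the bracket in (A.8) is at least $s/(2-\eta)-\eta=(s-y)/(2-\eta)$, which is positive. Summing over $l$ and using (A.4) gives $\sum_lx_l\le p_2y/(s-y)$. □

**Proof of Theorem 5.** We reduce from positive one-in-three satisfiability, which is NP-complete [3, problem LO4]. An instance is a collection of triples of Boolean variables. It is satisfiable if some assignment makes exactly one variable true in each triple. Let there be $v$ variables, each occurring in some triple.

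By Theorem 1, we can fix a positive rational table $m$ with row sums $p$, $\eta(m)<2\delta$ and $d(m)>r$. Construct $X$, $X'$ and $A_\xi$ as in the proof of Lemma 2, with $\xi$ rational. The nonzero eigenvalues of $A_\xi$ and the traces in (A.1) do not depend on $n$. Take $n=O(v)$ with $v/n\le\gamma$, where $\gamma$ is a small constant to be fixed below.

Identify the variables with $v$ points of cell $(1,1)$, and call all other points *ordinary*. Fix ordinary points $o_1$ and $o_2$ in cells $(1,1)$ and $(1,2)$. Let $V$ now consist of the vectors $f$ that have the form $a_k+b_l$ on the ordinary points and satisfy
$$f_i+f_j+f_h=f_{o_1}+2f_{o_2}\qquad\text{for every triple }\{i,j,h\}.\tag{A.9}$$
Then $V=\ker B$ for an integer matrix $B$ of polynomial size with bounded entries. The indicators of $X$ lie in $V$. Let $Q$ project onto $V\cap\mathbf 1^\perp$, and set
$$A=QA_\xi Q+\tau Q,\qquad\tau=3Kn\|B\|_F^2.$$

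*The value of $\delta(X)$.* A vector of the form $a_k+b_l$ is moved into $V$ by resetting all variable coordinates to $(f_{o_1}+2f_{o_2})/3$. Hence $Q$ has rank at least $2K-2$. A unit vector in the range of $A_\xi$ has entries $O(n^{-1/2})$, so the reset moves it by $O(\sqrt\gamma)$. Thus $\|QA_\xi Q-A_\xi\|=O(\sqrt\gamma)$. As in Lemma 2, the term $\tau Q$ does not affect $\delta(X)$. So $\delta(X)<\delta$ for small $\gamma$.

*Optimal clusterings have their indicators in $V$.* An indicator $f\notin V$ has $\|Bf\|\ge1$, so its distance to $V$ is at least $1/\|B\|_F$. A clustering with such a cluster has $\operatorname{tr}QP''\le K-1-1/(n\|B\|_F^2)$. Since $\operatorname{tr}A_\xi\le2K$, its cost exceeds that of $X$ by at least $K$.

*Clusterings with indicators in $V$.* By (A.9), an indicator that vanishes on the ordinary points vanishes everywhere. As in Lemma 2, such a clustering therefore agrees on the ordinary points with $X$ or with $X'$.

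In the first case, (A.9) puts every variable in cluster 1, and the clustering is $X$. In the second case, the cluster of $o_1$ contains exactly one variable from each triple. So if the instance is unsatisfiable, $X$ is the unique optimum.

If the instance is satisfiable, put the true variables with $o_1$ and the false ones with $o_2$. This gives a clustering $X''$ of the second kind, with $\|P''-P'\|_F=O(\sqrt\gamma)$. By (A.1), it costs less than $X$ for small $\gamma$. Every optimum is then of the second kind, and its distance from $X$ is at least $d(m)-\gamma$. Fix $\gamma$ small enough for the requirements above and for $d(m)-\gamma>r$.

The comparisons of costs, the eigengap and the inequality $\delta(X)<\delta$ all have slack bounded below by a constant. Also $\|A\|$ is polynomially bounded. We may therefore take as data the rows of a rational approximation to $A^{1/2}$ with sufficiently small inverse polynomial error, which can be computed in polynomial time. □
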